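\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\giv}{\!\mid\!}
\newcommand{\bsc}{\boldsymbol{c}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\olt}{\overline{\tau}}
\newcommand{\tran}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Worst case mean dimension of radial and ridge functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
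We determine, up to a constant factor, how large the mean dimension of a radial basis function (RBF) on $\real^d$ can be when its center, its shape parameter and the distributions of its independent inputs are all free. The result covers every continuous piecewise monotone profile. If the variation of the profile is not a doubling measure, the worst case is exactly $d$. Otherwise it is comparable to an explicit one dimensional quantity, and is $O(d^{1/2-\epsilon})$ for some $\epsilon>0$. We solve the same problem for ridge functions, and for monotone functions of low order functions and of their Euclidean norms. There the mean dimension is bounded if and only if the derivative of the profile satisfies a reverse H\"older inequality. One consequence is that the Efron--Stein inequality is always within an absolute constant of equality for the Euclidean norm of a sum of independent vectors. On the unit cube we characterize the monotone RBFs that become additive uniformly in their parameters, and those on which randomized quasi-Monte Carlo can beat Monte Carlo uniformly.
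\end{abstract}

\section{Introduction}

Radial basis functions $\phi(\vartheta\Vert\bsx-\bsc\Vert)$ and ridge functions $\phi(\theta^\tran\bsx)$ are built the same way. A function of one variable, which we call the profile, is applied to a sum of $d$ terms that each involve one input. All interactions among the inputs are therefore created by the profile. In this paper we ask how much interaction a given profile can create. We measure it by the mean dimension, the variance weighted average order of the terms in the functional ANOVA decomposition \citep{hoef:1948,efro:stei:1981,liu:owen:2006}.

\cite{hoyt:owen:2023} discovered that two standard profiles behave in opposite ways. Under moment conditions on the inputs, generalized multiquadrics $(a+\Vert\bsx-\bsc\Vert^2)^p$ have mean dimension $1+O(1/d)$. Gaussians can be tuned to have any mean dimension between $1$ and $d$. They argue that the most useful basis functions are those whose mean dimension stays bounded. Their proofs use a Taylor expansion of powers in one case and a product formula in the other, so they do not say which property of the profile is responsible.

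For ridge functions of Gaussian inputs, \cite{hoyt:owen:2020} bound the mean dimension by a squared Lipschitz constant divided by the variance. They also get $O(d^{1-\alpha})$ for H\"older profiles of exponent $\alpha$, and show that jumps can produce growth like $\sqrt d$. The upper bounds depend on the variance, so they need not survive a shift or a change of scale.

We show that the deciding property is doubling: adjacent intervals of equal length must carry comparable amounts of the variation of the profile. Without doubling, the worst case mean dimension is $d$ in every dimension. With doubling, it is found by a one dimensional calculation. Cut an interval into at most $\sqrt d$ equal pieces, and divide the mean square of the variations on the pieces by their squared mean. The largest such ratio is, up to a constant factor, the worst case mean dimension. For ridge functions all intervals count. For RBFs only intervals that are short relative to their distance from the origin count. No smoothness is assumed, and the inputs need not have moments, densities or a common distribution.

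For monotone profiles the ridge formula remains correct when the inner sum is replaced by any function with interactions of bounded order, or by the Euclidean norm of such a function. That covers anisotropic RBFs $\phi(\Vert M\bsx-\bsc\Vert)$ with an arbitrary matrix $M$. Bounded mean dimension is then equivalent to the reverse H\"older condition of \cite{gehr:1973}. For instance, anisotropic multiquadrics have bounded mean dimension exactly when $p>1/4$.

The mean dimension is also the factor by which the Efron--Stein bound exceeds the variance, so our upper bounds are converses to that inequality. The closest earlier results that we know of are the lower bounds on $\var(|\sum_jx_j|)$ for real $x_j$ by \cite{jend:etal:2015} and \cite{rubi:safr:2015}, and the two-sided bounds of \cite{bous:houd:2019}, which use higher order jackknife terms.

The paper is organized in this way. Section~\ref{sec:notation} sets up notation and some elementary facts. Section~\ref{sec:main} gives the classification for arbitrary independent inputs. Section~\ref{sec:uniform} fixes the inputs to be uniform, and gives necessary and sufficient conditions for asymptotic additivity and for a gain from quasi-Monte Carlo. Section~\ref{sec:examples} works out the standard RBFs, and Section~\ref{sec:discussion} lists what is left open. The longer proofs are in four appendices.

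\section{Notation and elementary results}\label{sec:notation}

The input $\bsx=(x_1,\dots,x_d)$ has independent components, which may take values in any measurable spaces. Let $\bsx'$ be an independent copy, and let $\bsx^{(j)}$ be $\bsx$ with $x_j$ replaced by $x_j'$. We write $[d]=\{1,\dots,d\}$, and $|I|$ for the length of an interval $I$. When $\bsx$ is uniform on $\{-1,1\}^d$ we say that the inputs are signs.

\subsection{ANOVA and Sobol' indices}

A function $f\in L^2$ has an orthogonal ANOVA decomposition $f=\sum_{u\subseteq[d]}f_u$, with variance components $\sigma^2_u=\var(f_u)$ that sum to $\sigma^2(f)=\var(f)$. The total Sobol' index of input $j$ is
$$
\olt_j^2(f)=\sum_{u\ni j}\sigma_u^2=\e\bigl(\var(f\giv\bsx_{-j})\bigr)=\frac12\e\bigl((f(\bsx)-f(\bsx^{(j)}))^2\bigr).
$$
When $\sigma^2(f)>0$, the mean dimension is
$$
\nu(f)=\frac{T(f)}{\sigma^2(f)},\quad\text{where}\quad T(f)=\sum_u|u|\sigma_u^2=\sum_{j=1}^d\olt_j^2(f).
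$$
Note that $\sqrt T$ is a seminorm and $\sigma^2\le T\le d\sigma^2$.

The following standard symmetrization reduces upper bounds to the case of signs. \cite{blai:etal:2010} use a related reduction for noise sensitivity.

\begin{proposition}\label{prop:signs}
Given $\bsx$ and $\bsx'$, let $\bsx^\varepsilon$ have components $x_j$ where $\varepsilon_j=1$ and $x_j'$ where $\varepsilon_j=-1$. Regard $g(\varepsilon)=f(\bsx^\varepsilon)$ as a function of random signs. Then $\olt_j^2(f)=2\e(\olt_j^2(g))$ and $\sigma^2(f)\ge\e(\sigma^2(g))$. In particular, if $T(g)\le V\sigma^2(g)$ always holds, then $T(f)\le2V\sigma^2(f)$.
\end{proposition}
\begin{proof}
The values of $\bsx^\varepsilon$ before and after flipping $\varepsilon_j$ have the joint distribution of $(\bsx,\bsx^{(j)})$, and resampling $\varepsilon_j$ flips it with probability $1/2$. The second claim is the law of total variance.
\end{proof}

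\subsection{Three kinds of functions}

We say that $F$ has order $m$ if it is a sum of functions that each depend on at most $m$ inputs. Order one is called additive. For a nonconstant Borel profile $\psi:J\to\real$ we study $f=\psi(Y)$ in these families.
\begin{itemize}
\item The \emph{radial} family has $J=[0,\infty)$ and $Y=\sum_jz_j(x_j)$ with all $z_j\ge0$. It contains $\phi(\vartheta\Vert\bsx-\bsc\Vert)$ for $\psi(t)=\phi(\sqrt t)$. Conversely, every member is an RBF of the inputs $\sqrt{z_j}$.
\item The \emph{scalar} family of order $m$ has $J=\real$ and $Y=F$, a real function of order $m$. For $m=1$ we call it the \emph{ridge} family.
\item The \emph{norm} family of order $m$ has $J=[0,\infty)$ and $Y=\Vert F\Vert$, where $F$ has order $m$ and takes values in a separable Hilbert space. For $m=1$ and $\psi=\phi$ it contains $\phi(\Vert M\bsx-\bsc\Vert)$.
\end{itemize}
For a given profile and family, $V_d$ is the supremum of $\nu(f)$ over all such $Y$ and all distributions of $d$ independent inputs for which $0<\sigma^2(f)<\infty$. It is nondecreasing in $d$, and $1\le V_d\le d$.

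\subsection{Doubling measures}

We call $\psi$ piecewise monotone if it is continuous and nonconstant, and some $r\ge0$ turning points cut $J$ into intervals on which it is monotone. Its variation measure is $\mu=|\mathrm{d}\psi|$. We call $\mu$ \emph{doubling} on $J$, with constant $D$, if each half of every compact interval in $J$ has at most $D$ times the mass of the other half. For increasing $\psi$ this is the quasisymmetry condition of \cite{beur:ahlf:1956}.

Each half then has between $1/(1+D)$ and $D/(1+D)$ of the mass. Repeated bisection gives $\gamma<\infty$, $\delta\in(0,1/2]$ and $c,C>0$, depending only on $D$, with
\begin{align}\label{eq:doubling}
c\Bigl(\frac{|I'|}{|I|}\Bigr)^\gamma\le\frac{\mu(I')}{\mu(I)}\le C\Bigl(\frac{|I'|}{|I|}\Bigr)^\delta\quad\text{for bounded intervals } I'\subseteq I\subseteq J.
\end{align}
From now on $c$ and $C$ are positive constants that may change from line to line. Unless we say otherwise, they depend only on $D$, $r$ and $m$.

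Cut a compact interval $I$ into equal pieces $I_1,\dots,I_n$ and define
$$
K(I,n)=\frac{n\sum_{i=1}^n\mu(I_i)^2}{\mu(I)^2}\in[1,n].
$$
Our results are stated in terms of
\begin{align*}
K(t)&=\sup\{K(I,n):I\subseteq J,\ n\le t\},\\
\kappa(n)&=\sup\{K([a,b],n):0<b-a\le a/n\},\quad\text{and}\quad K^\circ(t)=\max_{n\le t}\kappa(n).
\end{align*}
By~\eqref{eq:doubling}, a doubling measure has $K(I,n)\le Cn^{1-\delta}$. If $I_1,\dots,I_l$ are the $l$ equal pieces of $I$, then Cauchy--Schwarz and the definition give
\begin{align}\label{eq:refine}
K(I,n)\le K(I,ln)\le K(I,l)\max_{i\le l}K(I_i,n).
\end{align}
In particular,
\begin{align}\label{eq:longer}
K([a,b],n)\le l\kappa(n)\quad\text{whenever}\quad b-a\le la/n.
\end{align}

\subsection{Level crossings}

Let $e_j$ be the interval between $Y(\bsx)$ and $Y(\bsx^{(j)})$, and let $e$ be the interval between $Y(\bsx)$ and $Y(\bsx')$. Each includes its lower endpoint but not its upper one. For $f=\psi(Y)$ we have $2T(f)\le\sum_j\e(\mu(e_j)^2)$. If $\psi$ is monotone this is an equality, and also $2\sigma^2(f)=\e(\mu(e)^2)$. For $G\subseteq[d]$ put
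$$
A_G(t)=\sum_{j\in G}\Pr(t\in e_j),\quad A(t)=A_{[d]}(t),\quad B(t)=\sum_{j=1}^d\e\bigl(|e_j|\bsone_{t\in e_j}\bigr).
$$
Let $p(t)=\min(\Pr(Y>t),\Pr(Y\le t))$, so that $A(t)\le2d\,p(t)$. Finally, let $LY=\sum_j(Y-\e(Y\giv\bsx_{-j}))=\sum_u|u|Y_u$.

\begin{proposition}\label{prop:cross}
If $Y\in L^2$, then $B(t)=2\e(\bsone_{Y>t}LY)$. If $Y$ also has order $m$, then $B(t)\le2m\sigma(Y)p(t)^{1/2}$. Every additive $Y$ satisfies
$$
A_G(t)\le|G|^{1/2}\quad\text{and}\quad B(t)=\e\bigl(|e|\bsone_{t\in e}\bigr).
$$
\end{proposition}
\begin{proof}
With $Y^{(j)}=Y(\bsx^{(j)})$ we have $|e_j|\bsone_{t\in e_j}=(Y-Y^{(j)})(\bsone_{Y>t}-\bsone_{Y^{(j)}>t})$. Exchangeability gives the first claim. The second follows by Cauchy--Schwarz, since $\e(LY)=0$ and $\Vert LY\Vert_2\le m\sigma(Y)$.

For additive $Y$, condition on $\bsx$ and $\bsx'$ as in Proposition~\ref{prop:signs}. After relabeling signs, $Y(\varepsilon)=y_0+\sum_ja_j\varepsilon_j$ with $a_j\ge0$. Flipping $\varepsilon_j$ crosses level $t$ with probability $2\e(\varepsilon_j\bsone_{Y>t})$. The sum over $G$ is $2\cov(\sum_{j\in G}\varepsilon_j,\bsone_{Y>t})\le|G|^{1/2}$. Next, the decreases in $Y$ caused by the $d$ single flips add up to $Y(\varepsilon)-Y(-\varepsilon)$. Multiply this identity by $2\cdot\bsone_{Y(\varepsilon)>t}$ and average over $\varepsilon$. Both sides are then nonnegative, and averaging over $\bsx$ and $\bsx'$ gives the last claim.
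\end{proof}

For additive $Y$ of mean zero, $B/(2\sigma^2(Y))$ is the zero bias density of \cite{gold:rein:1997}.

\section{Arbitrary independent inputs}\label{sec:main}

\subsection{A dichotomy for every profile}

We begin with a result that needs no regularity. Its random grouping argument is the one that \cite{pere:2004} used for weighted majorities.

\begin{theorem}\label{thm:dichotomy}
For any profile and any of the families, $V_{kl}\le V_kV_l$. Hence either $V_d=d$ for all $d$, or $V_d=O(d^\beta)$ for some $\beta<1$. Moreover every square integrable member of the family, in every dimension, satisfies
\begin{align}\label{eq:tail}
\sum_{|u|\ge k}\sigma_u^2\le\frac{2V_k}k\,\sigma^2(f),\quad k\ge1.
\end{align}
\end{theorem}
\begin{proof}
Each family is closed under fixing some inputs, and under treating a block of inputs as one input. Split $kl$ inputs into $k$ blocks $G$ of size $l$. Then
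$$
T(f)=\sum_G\sum_{j\in G}\olt_j^2\le V_l\sum_G\e\bigl(\var(f\giv\bsx_{-G})\bigr)\le V_lV_k\sigma^2(f).
$$
If $V_b<b$, then $V_d\le V_b^{\lceil\log_bd\rceil}\le bd^\beta$ with $\beta=\log_bV_b<1$.

Now assign the inputs to $k$ blocks independently and uniformly. If $u$ meets $N(u)$ blocks, then $\sum_uN(u)\sigma_u^2\le V_k\sigma^2(f)$. For $|u|\ge k$ the mean of $N(u)$ is $k(1-(1-1/k)^{|u|})\ge k/2$, which gives~\eqref{eq:tail}.
\end{proof}

Thus the effective dimension in the superposition sense of \cite{cafl:etal:1997} is bounded over a family if and only if the second alternative holds.

\subsection{Main result}

The next theorem says which alternative holds, and finds the order of $V_d$.

\begin{theorem}\label{thm:main}
Let $\psi$ be piecewise monotone with $r$ turning points. For families other than the radial and ridge families, assume that $r=0$.
\begin{enumerate}
\item[(a)] If $\mu$ is not doubling on $J$, then $V_d=d$ for all $d\ge1$.
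\item[(b)] If $\mu$ is doubling on $J$, then for all $d\ge1$,
\begin{align*}
cK^\circ(\sqrt d)&\le V_d\le CK^\circ(\sqrt d)&&\text{in the radial family, and}\\
cK(\sqrt d)&\le V_d\le CK(\sqrt d)&&\text{in the scalar and norm families.}
\end{align*}
In particular $V_d\le Cd^{(1-\delta)/2}$.
\end{enumerate}
\end{theorem}

The upper bounds come from cutting $J$ into cells about $\sqrt d$ times shorter than the spread of $Y$. Moves of $Y$ that are shorter than a cell are controlled by $A$, and longer ones by $B$. That argument is in Appendix~\ref{app:windows}. In the radial family, positivity of the $z_j$ ties the number of inputs of comparable importance to the relative spread of $Y$. This is the source of the constraint $b-a\le a/n$, and it is handled in Appendix~\ref{app:additive}. Appendix~\ref{app:lower} has the matching examples.

\begin{proof}
Part (a) is Lemma~\ref{lem:nondoubling}, and the lower bounds in (b) are Lemma~\ref{lem:lower}. The function $g$ in Proposition~\ref{prop:signs} belongs to the same family as $f$, so for the upper bounds we may take the inputs to be signs. Lemma~\ref{lem:turning} then covers the radial and ridge families, and Lemma~\ref{lem:orderm} covers the others.
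\end{proof}

\begin{remark}\label{rem:GL}
The upper bound for the norm families, and for scalar families with $m\ge2$, uses the recent proof of the asymptotic Gotsman--Linial conjecture by \cite{openai:2026}. If the earlier theorem of \cite{kane:2014} is used instead, the same proof gives $V_d\le CK(\sqrt d\,\log^C(3d))$. The trivial estimate $A\le d$ gives $V_d\le CK(d)$. So the radial and ridge cases, both corollaries below, and Section~\ref{sec:uniform} need neither result.
\end{remark}

\begin{remark}
For monotone $\psi$, the lower bound $cK(\sqrt d)$ is already attained by a linear function of Gaussian inputs. For monotone doubling profiles, then, no input distribution and no inner function of bounded order is worse than a Gaussian ridge by more than a constant factor.
\end{remark}

\subsection{Bounded mean dimension}

We write $\mu\in RH_2$ if $\mu$ has a density $w$ and there is a finite $H$ with
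\begin{align}\label{eq:rh}
|I|\int_Iw^2\le H\Bigl(\int_Iw\Bigr)^2\quad\text{for all compact intervals }I\subseteq J.
\end{align}

\begin{corollary}\label{cor:rh}
In the scalar and norm families, under the assumptions of Theorem~\ref{thm:main}, $\sup_dV_d<\infty$ if and only if $\mu\in RH_2$. In the ridge family, a monotone profile satisfying~\eqref{eq:rh} has $V_d\le H$.
\end{corollary}
\begin{proof}
Assume~\eqref{eq:rh}. By Cauchy--Schwarz, removing from $I$ an end piece of length $|I|/(4H)$ leaves at least half of its mass. Iterating shows that $\mu$ is doubling. Cauchy--Schwarz also gives $K(I,n)\le H$, so $V_d$ is bounded.

Conversely, if $V_d$ is bounded, then $\mu$ is doubling and $K$ is bounded. The averages of $\mu$ over the $2^i$ dyadic pieces of $I$ form a martingale with mean square $K(I,2^i)\mu(I)^2/|I|^2$. It converges in $L^2$ to a density that satisfies~\eqref{eq:rh}.

For the last claim, Proposition~\ref{prop:cross} gives
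$$
2T(f)\le\sum_j\e\Bigl(|e_j|\int_{e_j}w^2\Bigr)=\int Bw^2=\e\Bigl(|e|\int_ew^2\Bigr)\le2H\sigma^2(f).
$$
The first step is the Cauchy--Schwarz step familiar from the Stroock--Varopoulos inequality.
\end{proof}

Taking $\psi(t)=t$ in the norm family gives the following.

\begin{corollary}\label{cor:es}
There is an absolute constant $C$ with this property. If $x_1,\dots,x_d$ are independent random vectors in a separable Hilbert space and $f=\Vert\sum_jx_j\Vert$ has finite variance, then
$$
\var(f)\le\sum_{j=1}^d\e\bigl(\var(f\giv\bsx_{-j})\bigr)\le C\,\var(f).
$$
The same holds for the norm of a function of order $m$, with $C$ depending on $m$.
\end{corollary}

For a symmetric statistic of $d$ IID observations, the jackknife variance estimate based on $d+1$ observations has mean $\nu(f)\sigma^2(f)$ \citep{efro:stei:1981}. So among continuous monotone transformations of $U$-statistics of a fixed order, $RH_2$ picks out exactly those whose jackknife bias is bounded by a factor free of the distribution and the sample size.

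\begin{remark}
Corollary~\ref{cor:es} fails for $\ell_p$ norms when $p\in[1,\infty)$ is not an even integer. For sign inputs, let $F$ have one coordinate $b+\sum_j\eta_jx_j$ for each $\eta\in\{-1,1\}^d$ with $\prod_j\eta_j=1$. Then $\Vert F\Vert_p^p$ depends only on $\prod_jx_j$. Its two values differ by a $d$'th difference of $|t|^p$, which is nonzero for some $b$. Hence $\nu(\Vert F\Vert_p)=d$.
\end{remark}

\section{Uniform inputs}\label{sec:uniform}

Here $\bsx$ is uniform on $[0,1]^d$ and only the parameters vary. Let $U_d$ be the supremum of $\nu(f)$ over
\begin{align}\label{eq:uniformf}
f(\bsx)=\psi(\vartheta^2\Vert\bsx-\bsc\Vert^2),\quad\vartheta>0,\quad\bsc\in\real^d,
\end{align}
subject to $0<\sigma^2(f)<\infty$. The profile may now be singular at $0$. Uniform inputs seldom come near $\bsc$, and so a weaker form of doubling is the relevant one. We call $\mu$ \emph{locally doubling} if the doubling inequality holds, with one constant $D$, for all intervals $[a,b]$ with $0<a<b\le2a$.

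A randomized quasi-Monte Carlo (RQMC) rule averages $f$ over $N$ random points, each uniform on $[0,1]^d$, with any joint distribution. Its \emph{variance ratio} is the variance of that average divided by the Monte Carlo variance $\sigma^2(f)/N$.

\begin{theorem}\label{thm:uniform}
Let $\psi$ be continuous, monotone and nonconstant on $(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\mu$ is not locally doubling, then $U_d=d$ for all $d$. For every RQMC rule, the supremum of the variance ratio over~\eqref{eq:uniformf} is at least $1$.
\item[(b)] If $\mu$ is locally doubling, then $c\kappa(\lfloor\sqrt d\rfloor)\le U_d\le C\kappa(\lfloor\sqrt d\rfloor)$ for all large $d$. For each $\epsilon>0$ there is a $k=k(\epsilon,D)$ such that, for all large $d$, one RQMC rule with $N\le d^k$ has variance ratio at most $\epsilon$ for all $\vartheta$ and $\bsc$.
\item[(c)] $U_d\to1$ if and only if $\mu$ is locally doubling and $\kappa(n)\to1$.
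\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:uniform}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Multiquadrics and polyharmonic splines}

For $a\ge0$ and $p>0$, the profile $(a+t)^p$ is doubling on $[0,\infty)$. So is $t^k\log t$ for integers $k\ge1$, which has one turning point and gives the thin plate spline when $k=1$. In both cases the maximum of $|\psi'|$ on a subinterval of any $[b,2b]$ is at most a constant times its average there. So $\kappa$ is bounded. These RBFs have mean dimension at most a constant depending only on $p$ or $k$, for all dimensions, centers, shape parameters and independent inputs.

Anisotropy changes the answer. In the norm family take $\psi(t)=(1+t^2)^p$ with $p>0$. For $p\ge1/2$, the maximum of $\psi'$ on any interval is comparable to its average. For $p<1/2$ the same is true of intervals inside $[0,2]$, and of intervals whose distance from $0$ exceeds their length. Any other interval has mass comparable to $|I|^{2p}$, and $\psi'(t)\le2pt^{2p-1}$. Hence $K(I,n)=O(n^{1-4p}\sum_{i\le n}i^{4p-2})$, and $I=[0,b]$ attains this order as $b\to\infty$. For $d\ge2$ we get
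$$
V_d\asymp\begin{cases}1,&p>1/4\\ \log d,&p=1/4\\ d^{1/2-2p},&0<p<1/4.\end{cases}
$$
The same calculation for $\psi(t)=\mathrm{sign}(t-1)|t-1|^q$ with $0<q<1/2$ gives $V_d\asymp d^{1/2-q}$ in every family. So every growth exponent in $[0,1/2)$ occurs.

\subsection{Gaussians and inverse multiquadrics}

By~\eqref{eq:doubling}, a doubling measure on $[0,\infty)$ has infinite mass. So every bounded piecewise monotone profile has $V_d=d$ in the radial family. That includes the inverse multiquadrics, for which some assumption on the inputs is therefore unavoidable.

With uniform inputs, inverse multiquadrics and Gaussians separate. If $\log|\psi'(e^t)|$ is uniformly continuous on $\real$, then $\mu$ is locally doubling and $\kappa(n)\to1$. Thus $U_d\to1$ for $(a+t)^p$ with any $p\ne0$, and for $\log(a+t)$. On the other hand, local doubling prevents $\mu([b,2b])$ from decaying faster than every power of $b$. Thus $U_d=d$ for Gaussian and Mat\'ern RBFs, and for all continuous monotone RBFs of compact support. The contrast found by \cite{hoyt:owen:2023} does not depend on the product form of the Gaussian.

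\subsection{Keister's function}

The integrand of \cite{keis:1996} has profile $\cos(\sqrt t/2)$. \cite{hoyt:owen:2023} computed mean dimensions between about $1$ and $2$ for it under standard Gaussian inputs. The profile has infinitely many turning points, so only Theorem~\ref{thm:dichotomy} applies, and the first alternative holds. Indeed, let $S$ be a sum of $d$ fair Bernoulli variables and let $Y=4\pi^2k^2+8\pi^2kS$. Then $\cos(\sqrt Y/2)\to(-1)^S$ as $k\to\infty$ through even integers, and the limit has mean dimension $d$.

\section{Discussion}\label{sec:discussion}

Smoothness is a poor guide to the amount of interaction that a profile creates. The Gaussian profile is entire and attains the largest possible mean dimension. The profile $t^{1/100}$ is barely continuous and has bounded mean dimension in the radial family. What matters is how evenly the variation is spread over neighboring intervals. For the profiles in Theorem~\ref{thm:main}, no growth rate from $\sqrt d$ up to $d$ is possible other than $V_d=d$ itself.

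Several questions remain. We have not optimized the constants, and their dependence on $m$ comes from hypercontractivity and may be far from sharp. Theorem~\ref{thm:uniform}(c) gives no rate, while \cite{hoyt:owen:2023} obtain an explicit $O(1/d)$ bound for multiquadrics. We do not know whether turning points can be allowed in the norm families or when $m\ge2$. Finally, we have no criterion that decides between the alternatives of Theorem~\ref{thm:dichotomy} when there are infinitely many turning points.

\appendix

\section{Upper bounds from level crossings}\label{app:windows}

Let $\mu$ be locally finite with no atoms. Cut the line into cells of length $h$, and let $\lambda$ be the measure that equals $\mu(E)\mu$ on each cell $E$. An interval $I$ overlaps at most $2+|I|/h$ cells, so Cauchy--Schwarz gives $\mu(I)^2\le(2+|I|/h)\lambda(I)$. Therefore
\begin{align}\label{eq:cells}
\sum_{j\in G}\e(\mu(e_j)^2)\le\int\Bigl(2A_G+\frac Bh\Bigr)\rd\lambda.
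\end{align}
A union $I$ of $k$ consecutive cells has $\lambda(I)=K(I,k)\mu(I)^2/k$.

Given a center $y_0$ and a scale $s>0$, we write
$$
\omega(t)=1+|t-y_0|/s\quad\text{and}\quad W_*=[y_0,y_0+s].
$$
A \emph{window} is an interval $W=[is,(i+1)s]\subseteq J$ for an integer $i$, and $\omega_W=\omega(is)$.

\begin{lemma}\label{lem:windows}
Let $J\supseteq W_*$ be a closed interval that is a union of windows. Let $\mu$ be doubling on $J$ and zero outside $J$. Suppose that, for an integer $n\ge1$ and all $t\in J$,
$$
A_G(t)\le C_0n\quad\text{and}\quad B(t)\le C_qs\,\omega(t)^{-q}\ \text{ for every }q\ge1.
$$
Then, with $C$ depending only on $D$, $C_0$ and the $C_q$,
$$
\sum_{j\in G}\e(\mu(e_j)^2)\le C\mu(W_*)^2\sup_W\frac{K(W,n)}{\omega_W}.
$$
\end{lemma}
\begin{proof}
Because $\sum_W\omega_W^{-2}\le C$, we have $\mu(e_j)^2\le C\sum_W\omega_W^2\mu(e_j\cap W)^2$. We use finer cells in more distant windows. Put $q=(2\gamma+5)/\delta$ and $k_W=\lceil\omega_W^q\rceil$. Apply~\eqref{eq:cells} to the restriction of $\mu$ to $W$, with $W$ cut into $nk_W$ cells. Since $\omega\ge\omega_W/2$ on $W$, the integrand is at most $Cn$ there. So
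$$
\sum_{j\in G}\e(\mu(e_j\cap W)^2)\le C\frac{K(W,nk_W)}{k_W}\mu(W)^2\le Ck_W^{-\delta}K(W,n)\mu(W)^2,
$$
by~\eqref{eq:refine} and the bound $K(I,k)\le Ck^{1-\delta}$. By~\eqref{eq:doubling}, $\mu(W)\le C\omega_W^\gamma\mu(W_*)$. The total is thus at most $C\mu(W_*)^2\sum_W\omega_W^{-3}K(W,n)$, and the claim follows.
\end{proof}

For sign inputs, a function of order $m$ is a polynomial of degree at most $m$. We use hypercontractivity: a real polynomial $P$ of that degree has $\Vert P\Vert_q\le(q-1)^{m/2}\Vert P\Vert_2$ for $q\ge2$ \citep[Chapter 9]{odon:2014}.

\begin{lemma}\label{lem:cube}
Let the inputs be signs, let $F$ have order $m$, and let $Y$ be nonconstant. If $Y=F$, set $y_0=\e(F)$ and $s=\sigma(F)$. If $Y=\Vert F\Vert$, set $Q=Y^2$, $y_0=\e(Q)^{1/2}$ and $s=\sigma(Q)/y_0$. Then:
\begin{enumerate}
\item[(i)] With probability at least $c$, both $|e|\ge cs$ and $e\subseteq[y_0-Cs,y_0+Cs]$.
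\item[(ii)] For every $q\ge1$, $B(t)\le C_qs\,\omega(t)^{-q}$, where $C_q$ depends only on $q$ and $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $Y=F$. The polynomial $F(\bsx)-F(\bsx')$ has mean square $2s^2$. Hypercontractivity and the Paley--Zygmund inequality give $\Pr(|e|\ge s)\ge9^{-m}/4$, and Chebyshev's inequality completes (i). Hypercontractivity also gives $p(t)\le C_q\omega(t)^{-2q}$, so (ii) follows from Proposition~\ref{prop:cross}.

Now let $Y=\Vert F\Vert$, so that $Q$ has order $2m$. In orthonormal coordinates, $\Vert Q\Vert_2\le\sum_i\Vert F_i\Vert_4^2\le3^my_0^2$. Hence $s\le Cy_0$. Also $|Y-y_0|\le|Q-y_0^2|/y_0$, so again $p(t)\le C_q\omega(t)^{-2q}$. Apply (i) to $Q$. With probability at least $c$, its two values differ by at least $csy_0$ and are within $Csy_0$ of $y_0^2$. Their square roots are then within $Cs$ of $y_0$, sum to at most $Cy_0$, and so differ by at least $cs$. This proves (i).

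For (ii), constants may depend on $q$. Fix an integer $k\ge q+1$ and put $\chi(y)=y(1-y^2/y_0^2)^k$. Choose $c_k\in(0,1/2]$ so that $\chi'\ge1/2$ on $[0,t_0]$, where $t_0=c_ky_0$. If $t\ge t_0$ and $t\in e_j$, then $|e_j|\le|Q(\bsx)-Q(\bsx^{(j)})|/t_0$. Proposition~\ref{prop:cross}, applied to $Q$ at level $t^2$, gives
$$
B(t)\le4m\sigma(Q)p(t)^{1/2}/t_0\le Cs\,\omega(t)^{-q},\quad t\ge t_0.
$$

For $0\le t<t_0$ we use $\tilde F=(1-Q/y_0^2)^kF$, which has order $m(2k+1)$ and norm $|\chi(Y)|$. Let $\tilde B$ be the function $B$ for $\Vert\tilde F\Vert$. An interval $e_j$ that contains $t$ either contains $t_0$ or lies in $[0,t_0]$. In the second case its image under $\chi$ contains $\chi(t)$ and is at least half as long. Therefore
$$
B(t)\le B(t_0)+2\tilde B(\chi(t)).
$$
Where $\tilde F\ne0$, convexity of the norm gives the Kato type inequality
$$
L\Vert\tilde F\Vert\le\bigl\langle\tilde F/\Vert\tilde F\Vert,L\tilde F\bigr\rangle\le\Vert L\tilde F\Vert.
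$$
So by Proposition~\ref{prop:cross}, Cauchy--Schwarz and hypercontractivity,
$$
\tilde B(\chi(t))\le2\e\Vert L\tilde F\Vert\le C\bigl(\e\Vert\tilde F\Vert^2\bigr)^{1/2}
\le C\Vert Y\Vert_4\Vert1-Q/y_0^2\Vert_{4k}^k\le Cy_0(s/y_0)^k.
$$
Both $B(t_0)$ and $\tilde B(\chi(t))$ are thus at most $Cs(s/y_0)^q$. Since $\omega(t)\le Cy_0/s$, (ii) follows.
\end{proof}

The average sensitivity of a Boolean function of $d$ signs is the expected number of single flips that change its value. \cite{openai:2026} proves that the sign of a polynomial of degree at most $m$ has average sensitivity at most $8m\sqrt d$. The bound of \cite{kane:2014} is $C\sqrt d\log^C(3d)$, with $C$ depending on $m$.

\begin{lemma}\label{lem:orderm}
Let $\psi$ be monotone with $\mu$ doubling, and let the inputs be signs. Then $T(f)\le CK(\sqrt d)\sigma^2(f)$ in the scalar and norm families.
\end{lemma}
\begin{proof}
We may assume that $Y$ is nonconstant. The event $Y>t$ is determined by the sign of a polynomial of degree at most $2m$, so $A(t)\le C\sqrt d$. Lemma~\ref{lem:windows} with $n=\lfloor\sqrt d\rfloor$ and Lemma~\ref{lem:cube}(ii) give $T(f)\le CK(\sqrt d)\mu(W_*)^2$. Lemma~\ref{lem:cube}(i) and~\eqref{eq:doubling} give $2\sigma^2(f)=\e(\mu(e)^2)\ge c\mu(W_*)^2$.
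\end{proof}

The variants in Remark~\ref{rem:GL} come from taking a larger $n$ in this proof.

\section{The radial and ridge families}\label{app:additive}

In this appendix the inputs are signs and $\mu$ is doubling. After relabeling, $Y=y_0+\sum_ja_jx_j$ with $a_1\ge\dots\ge a_d\ge0$. In the radial family $Y\ge0$, which means that $\sum_ja_j\le y_0$. Let $K_*$ denote $K^\circ(\sqrt d)$ in the radial family and $K(\sqrt d)$ in the ridge family.

\subsection{Sobol' index upper bounds}

\begin{lemma}\label{lem:affine}
If $s^2=\sum_ja_j^2>0$, then $\sum_j\e(\mu(e_j)^2)\le CK_*\mu([y_0,y_0+s])^2$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:cross} and Lemma~\ref{lem:cube}, Lemma~\ref{lem:windows} applies to any nonempty $G$ with $n=\lfloor|G|^{1/2}\rfloor$. Taking $G=[d]$ settles the ridge family.

In the radial family we first show that
\begin{align}\label{eq:group}
|G|^{1/2}s\le2y_0\quad\implies\quad\sum_{j\in G}\e(\mu(e_j)^2)\le CK_*\mu([y_0,y_0+s])^2.
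\end{align}
Consider a window $W=[a,a+s]$. If $a\ge y_0/2$, then $s\le4a/n$, and $K(W,n)\le4\kappa(n)$ by~\eqref{eq:longer}. If $a<y_0/2$, then $K(W,n)\le n\le2y_0/s\le4\omega_W$. In both cases $K(W,n)/\omega_W\le4K_*$, which proves~\eqref{eq:group}.

Now group the inputs by size. Let $G_0=\{j:a_j>s^2/y_0\}$ and
$$
G_k=\{j:2^{-k}s^2/y_0<a_j\le2^{1-k}s^2/y_0\},\quad k\ge1.
$$
Since $|G_0|s^4/y_0^2\le s^2$, the bound~\eqref{eq:group} applies to $G_0$.

For a nonempty $G_k$ with $k\ge1$, condition on the inputs outside $G_k$. Then $Y$ has some mean $y$, and variance $s_k^2=\sum_{j\in G_k}a_j^2\le2^{1-k}s^2$, where we used $\sum_ja_j\le y_0$. It is still nonnegative, and its coefficients are within a factor of two of each other. Hence $y\ge\sum_{j\in G_k}a_j\ge|G_k|^{1/2}s_k/2$. So~\eqref{eq:group} applies conditionally, with $(y,s_k)$ in place of $(y_0,s)$. By~\eqref{eq:doubling},
$$
\mu([y,y+s_k])\le C2^{-k\delta/2}\mu([y,y+s])\le C2^{-k\delta/2}\omega(y)^\gamma\mu([y_0,y_0+s]).
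$$
Khinchin's inequality gives $\e(\omega(y)^{2\gamma})\le C$. So $G_k$ contributes at most $C2^{-k\delta}K_*\mu([y_0,y_0+s])^2$, and we can sum over $k$.
\end{proof}

\subsection{Variance lower bounds}

With turning points, $\psi$ may take nearly equal values at the likely values of $Y$. We deal with this by setting aside a bounded number of inputs.

\begin{lemma}\label{lem:turning}
If $\psi$ has $r$ turning points, then $T(f)\le CK_*\sigma^2(f)$.
\end{lemma}
\begin{proof}
Let $R=2r+1$, and now put $s^2=\sum_{j>R}a_j^2$. Each $\olt_j^2$ is at most $\sigma^2(f)$, so we are done if $s=0$. Otherwise apply Lemma~\ref{lem:affine} conditionally on $x_1,\dots,x_R$. That gives
$$
T(f)\le R\sigma^2(f)+CK_*\max_y\mu([y,y+s])^2,
$$
where $y$ runs over the values of $y_0+\sum_{j\le R}a_jx_j$. Fix one assignment of the first $R$ signs, and its $y$. It suffices to show that $\sigma^2(f)\ge c\mu([y,y+s])^2$. Let $\eta>0$ be small, depending only on $r$.

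Suppose that $a_{R+1}\le\eta s$. Some interval $I\subseteq[y,y+s]$ of length $s/(r+1)$ has no turning point in its interior. Given the assignment, the Berry--Esseen theorem puts probability at least $c$ on $Y$ lying in the first third of $I$, and likewise for the last third. The conditional variance of $f$ is then at least $c$ times the squared mass of the middle third. The assignment has probability $2^{-R}$, so~\eqref{eq:doubling} gives the claim.

Suppose instead that $a_{R+1}>\eta s$. With probability at least $3/4$ we have $|\sum_{j>R}a_jx_j|\le2s$. Fix such values of the $x_j$ with $j>R$. In our assignment some $r+1$ signs are equal. Flip these one at a time, in increasing order of $a_j$. Then $Y$ moves in one direction through $r+1$ adjacent intervals of nondecreasing length. One of them, $I$, has no turning point in its interior. It has $|I|\ge2\eta s$, and its distance from $y$ is at most $r|I|+2s$. By~\eqref{eq:doubling}, $\mu(I)\ge c\mu([y,y+s])$. Given the $x_j$ with $j>R$, the function $f$ takes two values that differ by $\mu(I)$, each with probability at least $2^{-R}$. The claim follows from the law of total variance.
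\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{Doubling profiles}

\begin{lemma}\label{lem:lower}
The lower bounds in Theorem~\ref{thm:main}(b) hold.
\end{lemma}
\begin{proof}
Let $n\le\sqrt d$, and let $I=[a,a+n\ell]\subseteq J$ have pieces $I_1,\dots,I_n$. For fair Bernoulli inputs take
$$
Y=a+\ell\Bigl(\sum_{j=1}^{n^2}x_j-\lfloor n^2/2\rfloor\Bigr).
$$
In the norm family we use $|Y|$ instead. In the radial family we only need intervals with $n\ell\le a/n$. For those $Y\ge a/2$, so $Y$ can be written as a sum of nonnegative terms.

By Stirling's formula, for each $j\le n^2$ and $i\le n$, the interval $e_j$ has the same endpoints as $I_i$ with probability at least $c/n$. Hence $T(f)\ge cn\sum'_i\mu(I_i)^2$, where the sum omits pieces with a turning point in their interior. If $n>r$, each omitted piece is within $r$ places of a retained one, so by doubling $T(f)\ge cK(I,n)\mu(I)^2$. Next,~\eqref{eq:doubling} gives $|f-\psi(a)|\le C(1+|Y-a|/|I|)^\gamma\mu(I)$. So $\sigma^2(f)\le C\mu(I)^2$ by Hoeffding's inequality, and $V_d\ge cK(I,n)$. If $n\le r$, then $K(I,n)\le r\le rV_d$.
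\end{proof}

For monotone $\psi$ it is enough that $e_j\supseteq I_i$ with probability at least $c/n$. That also holds for $Y=a+\ell\sum_{j\le n^2}x_j$ with standard Gaussian inputs.

\subsection{Profiles that are not doubling}

\begin{lemma}\label{lem:cliff}
Suppose that $\mu$ is not doubling. For every integer $M\ge1$ and $\eta>0$, there is an interval made of $M+1$ equal pieces such that one end piece $P$ has $\mu(P)>0$ and the other $M$ have total mass at most $\eta\mu(P)$. If $\mu$ is not locally doubling, then the interval can be taken inside some $[a,2a]$ with $a>0$.
\end{lemma}
\begin{proof}
Choose an interval in which one half has more than $(1+1/\eta)^M$ times the mass of the other. In the second case choose it inside some $[a,2a]$. Cut each half into $M$ pieces, and list the pieces starting from the light end. Some piece $P$ of the heavy half must have more than $1/\eta$ times the mass of all earlier pieces. Otherwise the running total would grow by a factor of at most $(1+1/\eta)^M$ across that half. Take $P$ and the $M$ pieces before it.
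\end{proof}

Suppose that $g$ vanishes outside a product set whose factors each have probability at most $\rho$. Cauchy--Schwarz gives $\e(g\giv\bsx_{-j})^2\le\rho\,\e(g^2\giv\bsx_{-j})$, so $T(g)\ge d(1-\rho)\Vert g\Vert_2^2$. If $f-g$ stays within $\zeta$ of a constant, then
\begin{align}\label{eq:corner}
\sqrt{T(f)/d}\ge\sqrt{1-\rho}\,\Vert g\Vert_2-\zeta\quad\text{and}\quad\sigma(f)\le\Vert g\Vert_2+\zeta.
\end{align}

\begin{lemma}\label{lem:nondoubling}
If $\mu$ is not doubling, then $V_d=d$ in every family.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cliff} with $M=d$. Let $\ell=|P|$, and let $y_*$ be the endpoint that $P$ shares with the next piece. Some $y\in P$ has $|\psi(y)-\psi(y_*)|\ge\mu(P)/(2r+2)$. Take $x_j\in\{0,1\}$ with $\Pr(x_j=0)=\rho$, and put $Y=y\pm\ell\sum_jx_j$ with the sign pointing toward the other pieces. This $Y$ takes its values in $J$, and so it is allowed in each family. Unless $\bsx=0$, it lies in one of the other $d$ pieces. So~\eqref{eq:corner} applies with $g=(\psi(y)-\psi(y_*))\bsone_{\bsx=0}$ and $\zeta=\eta\mu(P)$. Here $\zeta/\Vert g\Vert_2\le(2r+2)\eta\rho^{-d/2}$. Let $\eta\to0$ and then $\rho\to0$.
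\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

We may assume that $\psi$ is nondecreasing. Throughout, $Y=\vartheta^2\Vert\bsx-\bsc\Vert^2$. A \emph{diagonal} center is $\bsc=-(\alpha,\dots,\alpha)$ with $\alpha\ge1$. The terms $\vartheta^2(x_j+\alpha)^2$ of $Y$ are then IID, with a density that varies by a factor of at most $2$ over an interval.

\subsection{Profiles that are not locally doubling}

Apply Lemma~\ref{lem:cliff} with $M\ge4d$, define $y_*$ as above, and append one more piece $P'$ beyond $P$. The $M+2$ pieces form an interval $[a,b]$ with $b\le3a$. Choose a diagonal center and $\vartheta$ with $\vartheta^2d\alpha^2=a$ and $\vartheta^2d(\alpha+1)^2=b$. Then $[a,b]$ is the range of $Y$.

Let $g=(\psi(Y)-\psi(y_*))\bsone_{Y\in P\cup P'}$. Where $g\ne0$, every term of $Y$ is within $2|P|$ of a specified end of its range. For each term this has probability at most $\rho=4d/(M+2)$. Also $\Vert g\Vert_2\ge\mu(P)\Pr(Y\in P')^{1/2}$, and that probability has a positive lower bound depending only on $M$ and $d$. Use~\eqref{eq:corner} with $\zeta=\eta\mu(P)$, and let $\eta\to0$ and then $M\to\infty$. This gives $U_d=d$.

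Since $g$ has constant sign, its average over an RQMC rule has mean square at least $\Vert g\Vert_2^2/N$. Its squared mean is at most $\rho\Vert g\Vert_2^2$. Once $\rho<1/N$, the average of $f$ has standard deviation at least $(1/N-\rho)^{1/2}\Vert g\Vert_2-\zeta$. The same limits complete part (a).

\subsection{Standardization}

From here on $\mu$ is locally doubling and $d$ is large. The bounds~\eqref{eq:doubling} hold within each $[a,2a]$. Chaining overlapping intervals of that form shows that $\mu$ is doubling on every $[a,3000a]$, with one constant. It also shows that
\begin{align}\label{eq:chain}
\mu([ta,a])\le Ct^{-\gamma}\mu([a,2a]),\quad0<t<1,
\end{align}
after we adjust $\gamma$ and $\delta$ to suit both statements. Rescaling the argument of $\psi$ changes neither $D$ nor $\kappa$, so in proving uniform estimates we may take $\vartheta=1$.

Let $y_0=\e(Y)$, $s=\sigma(Y)$ and $Z=(Y-y_0)/s$. With $u_j=|c_j-1/2|$, the term $z_j=(x_j-c_j)^2$ has mean $1/12+u_j^2$ and variance $1/180+u_j^2/3$. Its maximum is at most $4$ times its mean, and its range has length at most $1/4+2u_j$. These facts and Hoeffding's inequality give
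\begin{align}\label{eq:facts}
\frac{y_0}{15}\le s^2\le\frac{y_0}3,\quad\frac s{y_0}\le\frac2{\sqrt d},\quad Y\le4y_0,\quad\Pr(|Z|\ge t)\le2e^{-ct^2}.
\end{align}

Let $J_0$ be the smallest interval that contains $[y_0/300,4y_0]$ and has integer multiples of $s$ as endpoints. For large $d$ it lies in $[y_0/600,5y_0]$. Let $\psi_0$ equal $\psi$ on $J_0$, continued by constants on both sides, and define
$$
g(z)=\frac{\psi_0(y_0+sz)-\psi(y_0)}{\mu([y_0,y_0+s])}\quad\text{and}\quad\tilde f=\frac{f-\psi(y_0)}{\mu([y_0,y_0+s])}.
$$
Then $g(0)=0$ and $g(1)=1$. We write $\mu_g=\mathrm{d}g$.

\begin{lemma}\label{lem:standard}
For large $d$, uniformly in $\vartheta$ and $\bsc$,
\begin{align}\label{eq:holder}
|g(z)-g(z')|\le C|z-z'|^\delta(1+|z|+|z'|)^\gamma,
\end{align}
$c\le\var(g(Z))\le C$, and $\e((\tilde f-g(Z))^2)\le Cd^{\gamma}2^{-d}$. In particular $\nu(f)=\nu(g(Z))+o(1)$.
\end{lemma}
\begin{proof}
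Inequality~\eqref{eq:holder} follows from~\eqref{eq:doubling} on $J_0$, and with~\eqref{eq:facts} it bounds the variance above. By the Paley--Zygmund and Chebyshev inequalities, two copies of $Z$ are at least $1$ apart and both in $[-C,C]$ with probability at least $c$. So~\eqref{eq:doubling} bounds the variance below.

We have $\tilde f=g(Z)$ unless $Y<y_0/300$. The unit cube has diameter $\sqrt d$, so $y_0\ge4d$ implies $Y\ge y_0/4$. If $y_0<4d$, the volume of a ball gives $\Pr(Y\le ty_0)\le(8\pi et)^{d/2}\le(75t)^{d/2}$. In that case $y_0/s\le C\sqrt d$, so~\eqref{eq:chain} and~\eqref{eq:doubling} give $|\tilde f-g(Z)|\le Cd^{\gamma/2}(y_0/Y)^\gamma$. Summing over dyadic ranges of $Y/y_0$ below $1/300$ proves the mean square bound. The last claim follows since $\sqrt T$ is a seminorm and $T\le d\sigma^2$.
\end{proof}

We need two more facts about diagonal centers. First, $\sqrt d\,s/y_0$ is the coefficient of variation of $(x_1+\alpha)^2$. It is continuous in $\alpha$, equals $(34/245)^{1/2}>8^{-1/2}$ at $\alpha=1$, and tends to $0$ as $\alpha\to\infty$. So by choosing $\alpha$ and $\vartheta$,
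\begin{align}\label{eq:attain}
\text{every positive pair $(y_0,s)$ with $\sqrt d\,s/y_0\le8^{-1/2}$ is attained.}
\end{align}

Second, $Z=d^{-1/2}\sum_j\xi_j$ for IID standardized $\xi_j$. Their density lies between two absolute constants on an interval of length between $2$ and $C$. The local limit theorem says that the density of a normalized sum of $d$ IID variables is uniformly within $O(d^{-1/2})$ of the normal density. The implied constant depends only on bounds for the density and the third absolute moment of a standardized summand \citep{bobk:gotz:2025}. Apply this to $\xi_2,\dots,\xi_d$ and then convolve with $(\xi_1,\xi_1')/\sqrt d$. For large $d$, the pair $(Z(\bsx),Z(\bsx^{(1)}))$ has
\begin{align}\label{eq:density}
\text{density at least $c\sqrt d$ on }\{(z,z'):|z|\le7,\ |z-z'|\le d^{-1/2}\}.
\end{align}

\subsection{The order of $U_d$}

Let $n=\lfloor\sqrt d\rfloor$. By Proposition~\ref{prop:cross} and~\eqref{eq:facts}, Lemma~\ref{lem:windows} applies to the restriction of $\mu$ to $J_0$. Each window $[a,a+s]\subseteq J_0$ has $s\le1200a/n$. So~\eqref{eq:longer} gives $T(g(Z))\le C\kappa(n)$, and Lemma~\ref{lem:standard} gives $U_d\le C\kappa(n)$.

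Conversely, let $I=[a,b]$ with $b-a\le a/n$. By~\eqref{eq:attain} we can arrange $y_0=a$ and $s=|I|/6$, so that $I$ corresponds to $z\in[0,6]$. Cut $[0,6]$ into $24n$ cells. They have length at most $d^{-1/2}/2$. By~\eqref{eq:density}, resampling any one input moves $Z$ across a given cell with probability at least $c/\sqrt d$. Hence
$$
T(g(Z))\ge c\sqrt d\sum_{\text{cells }E}\mu_g(E)^2\ge cK(I,24n)\ge cK(I,n),
$$
and $U_d\ge c\kappa(n)$.

\subsection{An RQMC rule}

Let $Z_b$ be the conditional mean of $Z$ given the first $b$ binary digits of every input. The derivative of $z_j$ in $x_j$ has square at most $16\e(z_j)$, so~\eqref{eq:facts} gives $\e((Z-Z_b)^2)\le240\cdot4^{-b}$. By Jensen's inequality, $Z_b$ inherits the moment and exponential moment bounds of $Z$. So~\eqref{eq:holder} makes $\Vert g(Z)-g(Z_b)\Vert_2$ uniformly small for large $b$.

By~\eqref{eq:holder}, the functions $g(z)e^{-|z|}$ form a relatively compact subset of $C_0(\real)$. Polynomial multiples of $e^{-|z|}$ are dense in that space. So there are $b$ and $k_0$, depending only on $\epsilon$ and $D$, with the following property. For large $d$, each $f$ in~\eqref{eq:uniformf} has a polynomial $P$ of degree at most $k_0$ with
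\begin{align}\label{eq:approx}
\Vert\tilde f-P(Z_b)\Vert_2^2\le\epsilon\,\sigma^2(\tilde f)/2.
\end{align}

Index the Walsh functions by finite sets $S$ of pairs $(j,l)$, where $(j,l)$ refers to digit $l$ of input $j$. Call $S$ low if $|S|\le k_0b$ and all of its pairs have $l\le b$. Since $Z_b$ is additive, $P(Z_b)$ involves only low sets. There are at most $(db+1)^{k_0b}$ of these. Let $N=2^{k_1}$ be the smallest power of two that is at least $2(db+1)^{k_0b}$. Then $N\le d^k$ for some $k=k(\epsilon,D)$.

We use a random digital net with a digital shift \citep{dick:pill:2010}. Draw independent uniform vectors $v_{jl}\in\mathbb F_2^{k_1}$, and condition on $\sum_{(j,l)\in S}v_{jl}\ne0$ for all nonempty low $S$. That event has probability at least $1/2$. Point $i\in\mathbb F_2^{k_1}$ gets digits $v_{jl}^\tran i+\beta_{jl}$ modulo $2$, for independent fair bits $\beta_{jl}$. Each point is uniform. By Parseval's identity in the shift, the average of $\tilde f$ has variance
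$$
\sum_{S\ne\varnothing}\hat f_S^{\,2}\Pr\Bigl(\sum_{(j,l)\in S}v_{jl}=0\Bigr),
$$
where the $\hat f_S$ are the Walsh coefficients of $\tilde f$. The probability is $0$ for low $S$, and at most $2/N$ otherwise. By~\eqref{eq:approx} the variance is at most $\epsilon\sigma^2(\tilde f)/N$. This completes part (b).

\subsection{Sufficiency in part (c)}

Assume that $\kappa(n)\to1$. Define $e$, $A$ and $B$ from $Z$, and apply~\eqref{eq:cells} to $\mu_g$ with $h=d^{-2/3}$. By Proposition~\ref{prop:cross},
\begin{align}\label{eq:sharp}
2T(g(Z))\le2\int A\rd\lambda+\e\bigl(|e|\lambda(e)/h\bigr).
\end{align}

Let $I_0=[-\log d,\log d]$. For an interval $I\subseteq I_0$, let $k$ be the least integer with $k\ge d^{1/6}$ and $k^2\ge2+|I|/h$. Let $I^+\supseteq I$ be a union of $k^2$ consecutive cells. Then $k=O(d^{1/3}\log d)$ and $|I^+|-|I|=O(d^{-1/4})$. So~\eqref{eq:holder} gives $\mu_g(I^+)^2=\mu_g(I)^2+o(1)$, uniformly in $I$. On the scale of $Y$, the length of $I^+$ divided by its left endpoint is $O(d^{-1/2}\log d)$, which is below $1/k$. The same holds for its $k$ equal pieces. By~\eqref{eq:refine},
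\begin{align}\label{eq:nearone}
|I|\lambda(I)/h\le k^2\lambda(I^+)\le\kappa(k)^2\mu_g(I^+)^2=(1+o(1))\mu_g(I)^2+o(1).
\end{align}

Taking $I=I_0$ and using $A\le\sqrt d$ shows that $\int_{I_0}A\rd\lambda=O(d^{-1/6}\log^Cd)$. Outside $I_0$ we have $A(t)\le4de^{-ct^2}$, while $\lambda([-t,t])$ is bounded by a fixed polynomial in $t$. So the first term in~\eqref{eq:sharp} is $o(1)$. By the same tail bound, the event $e\not\subseteq I_0$ contributes $o(1)$ to the second term. On the complementary event we use~\eqref{eq:nearone} with $I=e$. Altogether
$$
2T(g(Z))\le(1+o(1))\e(\mu_g(e)^2)+o(1)=2\var(g(Z))+o(1),
$$
uniformly in $\vartheta$ and $\bsc$. Lemma~\ref{lem:standard} now gives $U_d\to1$.

\subsection{Necessity in part (c)}

Assume that $U_d\to1$. Then $\mu$ is locally doubling, by part (a). Take any sequence $n\to\infty$ and intervals $I=[a,b]$ with $b-a\le a/n$. It suffices to show that $K(I,n)\to1$ along a subsequence. Put $d=\lfloor n^2/8\rfloor$, and use~\eqref{eq:attain} to arrange $y_0=a$ and $s=b-a$. Then $\nu(g(Z))\to1$. Let $v(z)=g(z)-z$. Since $v(0)=v(1)=0$,
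$$
K(I,n)=1+\Delta,\quad\text{where}\quad\Delta=n\sum_{i=1}^n\Bigl(v\Bigl(\frac in\Bigr)-v\Bigl(\frac{i-1}n\Bigr)\Bigr)^2.
$$

We first show that $T(v(Z))\to0$. By~\eqref{eq:holder}, along a subsequence $g$ converges locally uniformly to a continuous $g_\infty$. Write $Z=Z_1+Z_2$ by splitting the inputs into two nearly equal groups. The mixed difference
$$
g(Z_1+Z_2)-g(Z_1'+Z_2)-g(Z_1+Z_2')+g(Z_1'+Z_2')
$$
annihilates the additive part of $g(Z)$. Its mean square is therefore at most $16(\nu(g(Z))-1)\var(g(Z))$, which tends to $0$. By the central limit theorem, the same difference of $g_\infty$ vanishes almost surely at independent Gaussian arguments. By continuity it vanishes everywhere. So $g_\infty$ is linear, and $g_\infty(z)=z$. With~\eqref{eq:holder} and~\eqref{eq:facts} this gives $\Vert v(Z)\Vert_2\to0$, and hence $T(g(Z))\to1$. Because $Z$ is additive,
$$
T(g(Z))=1+2\cov(Z,v(Z))+T(v(Z)),
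$$
and so $T(v(Z))\to0$.

Since $2/n\le d^{-1/2}$, the density bound~\eqref{eq:density} now yields
\begin{align}\label{eq:energy}
n^3\iint_{|z|\le2,\ |z-z'|\le2/n}(v(z)-v(z'))^2\rd z\rd z'\to0.
\end{align}
Fix $\eta\in(0,1)$, and for $0\le i\le n$ let $v_i$ be the average of $v$ over $[i/n,(i+\eta)/n]$. By Jensen's inequality, $n\sum_{i=1}^n(v_i-v_{i-1})^2$ is at most $\eta^{-2}$ times the left side of~\eqref{eq:energy}, so it tends to $0$. By~\eqref{eq:doubling},
$$
|v_i-v(i/n)|\le C\eta^\delta\mu_g([i/n,(i+1)/n])+\eta/n.
$$
For $i=n$, the mass on the right is at most a constant times the one for $i=n-1$. Hence $n\sum_{i=0}^n(v_i-v(i/n))^2\le C\eta^{2\delta}K(I,n)$, and
$$
\Delta\le o(1)+C\eta^{2\delta}(1+\Delta).
$$
Since $\eta$ can be arbitrarily small, $\Delta\to0$. This proves that $\kappa(n)\to1$.\qed

\end{document}
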